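\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}  \newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}} \newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}} \newcommand{\cU}{\mathcal{U}}
\newcommand{\ab}{\mathbf{a}}  \newcommand{\ub}{\mathbf{u}}
\newcommand{\yb}{\mathbf{y}}  \newcommand{\zero}{\mathbf{0}}
\newcommand{\Bb}{\mathbf{B}}  \newcommand{\Cb}{\mathbf{C}}
\newcommand{\Eb}{\mathbf{E}}  \newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}  \newcommand{\Qb}{\mathbf{Q}}
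\newcommand{\Sm}{\mathbf{S}}  \newcommand{\Tb}{\mathbf{T}}
\newcommand{\Vb}{\mathbf{V}}  \newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}  \newcommand{\Zb}{\mathbf{Z}}
\newcommand{\btheta}{\bm{\theta}} \newcommand{\bPi}{\bm{\Pi}}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\TF}{TF}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof that Looped Transformers with Layer Normalization
Learn the Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained transformers can sometimes be identified exactly with classical
algorithms. Wu, Zhang and Cao proved such a result for a looped linear
transformer with layer normalization (LN): when it is trained by gradient
descent to predict a principal component, it converges to the power method.
In this work, we give a short, self-contained proof of their theorem. The
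longest step of the original proof propagates a weight perturbation through
every attention and normalization layer. We replace this step by one block
matrix product and a sign change in the orthogonal symmetry of the loss, so
that no derivative of any layer is computed. The remaining two-dimensional
recursion is diagonal in sum and difference coordinates. The proof recovers
the original rates with their exact constants. It also applies to every
learning rate $\eta>0$ and every dimension $d\ge2$, whereas the original
theorem requires $\eta\le d/(2Ln)$ and $d\ge3$.
\end{abstract}

\section{Introduction}

One way to understand a transformer \citep{Vaswani2017} is to determine which
algorithm it runs after training. For linear attention, this has been carried
out in several models of in-context regression
\citep{Ahn2023,Zhang2024,Gatmiry2024}. Layer normalization (LN) makes the
question harder, because each layer then divides by a quantity that depends on
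the data and on all earlier layers.

\citet{Wu2026looped} answered the question for principal component prediction.
Their main theorem concerns an $L$-layer looped linear transformer with LN,
trained end to end by population gradient descent. Six of its eight weight
blocks stay at zero. The other two are multiples of the identity that grow like
$t^{1/4}$, and the loss approaches that of $L$ power iterations at the rate
$t^{-1/2}$. Their proof is the only one we are aware of. It handles the six
zero blocks by linearizing the network layer by layer, the other two by Schur's
lemma, and the resulting scalar dynamics by an argument that needs a small
learning rate. In this paper, we show that all three devices can be avoided.

\medskip
\noindent\textbf{Contributions.} This paper contributes the following.
\begin{itemize}[leftmargin=*,nosep]
\item We determine the full population gradient along the training trajectory
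from values of the loss alone (Lemmas~\ref{lem:forward}
and~\ref{lem:gradient}). The argument uses no formula for the Jacobian of
attention or of LN, and no representation theory.
\item We deduce the main theorem of \citet{Wu2026looped} in full, with exact
asymptotic constants (Theorem~\ref{thm:main}). The proof uses only linear
algebra, calculus and dominated convergence.
\item The shorter argument needs fewer hypotheses. The upper bound on the
learning rate disappears, and the case $d=2$ is covered.
\end{itemize}

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm,
$\Ib$ for the $d\times d$ identity, and $\Dist(\yb,\cV)$ for the distance from
a vector to a subspace. The four $d\times d$ blocks of
$\Mb\in\RR^{2d\times2d}$ are $\Mb_{11},\Mb_{12},\Mb_{21},\Mb_{22}$. Gradients,
balls and isometries in parameter space refer to the Frobenius inner product.
The relation $f\sim g$ means $f/g\to1$. The symbols $O(\cdot)$ and
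$\Theta(\cdot)$ describe bounds valid for all sufficiently large $t$.

\section{Related Works}

\textbf{Transformers that learn algorithms.}
\citet{Zhang2024} analyzed gradient flow for one linear attention layer.
\citet{Ahn2023} and \citet{Gatmiry2024} connected deep and looped linear
transformers with preconditioned gradient descent. \citet{He2025} constructed
transformers that compute principal components. The closest work is
\citet{Wu2026looped}, to whom the model, the theorem and its constants are due.
We keep several ingredients of their proof: the reduction to a loss in one
variable, the use of orthogonal invariance, the compactness argument for
differentiability, domination by the inverse of the smallest eigenvalue, and
the summation of increments of a power. In particular, our
Lemma~\ref{lem:scalar} is a condensed form of their analysis of the scalar
loss.

\medskip
\noindent\textbf{Symmetry and training dynamics.}
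If an isometry preserves a function and fixes a point, it also fixes the
gradient at that point. This classical observation underlies the principle of
symmetric criticality \citep{Palais1979}. \citet{Chen2023} and
\citet{Ziyin2024} used it to find invariant subspaces of neural network
training, including those produced by negating two factors of a product. For
transformers, orthogonal invariance has been used by \citet{Ahn2023} and
\citet{Cai2026}, among others. \citet{Wu2026knn} used orthogonal and
signed-permutation symmetries to obtain block-scalar weights in a single
softmax layer, with the same elementary commutation argument that we use. Our
addition is a particular signed symmetry of the looped model with LN, together
with the identity that handles the two blocks left over.

\medskip
\noindent\textbf{Product parametrizations.}
Replacing two factors by their sum and difference is a standard step in the
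study of diagonal linear networks; see, e.g., \citet{Even2023}. We borrow it
for the last step of the proof.

\section{Preliminaries}

This section recalls the setting of \citet{Wu2026looped}, starting with the
task and then turning to the model.

\subsection{Principal Component Prediction}

\begin{definition}\label{def:pc}
For a data matrix $\Xb\in\RR^{d\times n}$, let $\Sm=\Xb\Xb^\top$ have
orthonormal eigenvectors $\ub_1,\dots,\ub_d$ and eigenvalues
\[
\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_d,
\qquad r=r(\Xb)\in\{1,\dots,d-1\}.
\]
The leading principal subspace is
$\cV(\Xb)=\operatorname{span}\{\ub_1,\dots,\ub_r\}$, and $\bPi$ is the
orthogonal projection onto it.
\end{definition}

As in the original work, the condition $r\le d-1$ is part of the setting. It
excludes matrices for which every nonzero vector is a leading principal
component.

\begin{assumption}\label{ass:data}
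The random matrix $\Xb$ has the following properties.
\begin{enumerate}[leftmargin=*,label=(A\arabic*),nosep]
\item Its columns are unit vectors.
\item Its law is invariant under $\Xb\mapsto\Qb\Xb$ for every orthogonal $\Qb$.
\item $\EE[\lambda_d^{-1}]<\infty$. In particular, $\lambda_d>0$ almost surely.
\end{enumerate}
\end{assumption}

\subsection{Transformer Architecture}

\textbf{Self-attention layer.}
The parameter is a pair $\btheta=(\Vb,\Wb)$ of $2d\times2d$ matrices. One layer
maps $\Zb\in\RR^{2d\times(n+1)}$ to
\[
\TF(\Zb;\btheta)=\LN\big(\Zb+\Vb\Zb\Zb^\top\Wb\Zb\big),
\]
where $\LN$ divides each column by its Euclidean norm.

\medskip
\noindent\textbf{Looped $L$-layer transformer.}
Let the query $\ab$ be uniform on the unit sphere of $\RR^d$ and independent of
$\Xb$. The model applies $\TF(\cdot\,;\btheta)$ a total of $L$ times, starting
from
\[
\Eb(\Xb,\ab)=\begin{pmatrix}\Xb&\zero\\ \zero&\ab\end{pmatrix}.
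\]
Its prediction $\yb_L(\Xb,\ab;\btheta)\in\RR^d$ is the lower half of the last
column of the result.

\section{Main Result}

In this section, we state the theorem and explain where its proof becomes
simpler. The training loss and the gradient descent iteration are
\[
\cL_L(\btheta)=\EE\big[\Dist^2\big(\yb_L(\Xb,\ab;\btheta),\cV(\Xb)\big)\big],
\qquad
\btheta^{(t+1)}=\btheta^{(t)}-\eta\nabla\cL_L(\btheta^{(t)}),
\]
where all entries of $\Vb$ and $\Wb$ are trained. For scalars $w,v$, let
$\btheta[w,v]$ be the parameter with
\[
\Wb=\begin{pmatrix}\zero&w\Ib\\ \zero&\zero\end{pmatrix},
\qquad
\Vb=\begin{pmatrix}\zero&\zero\\ v\Ib&\zero\end{pmatrix}.
\]
Training starts at $\btheta^{(0)}=\btheta[0,1]$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $L\ge1$, and let Assumption~\ref{ass:data} hold. There is a
constant $\Upsilon_1\in(0,\infty)$, determined by $L$ and the law of $\Xb$,
such that the following hold for every $\eta>0$.
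\begin{enumerate}[leftmargin=*]
\item \textbf{Structure of the Parameter Matrices:} For every $t\ge0$, the
iterate $\btheta^{(t)}$ is well defined and equals $\btheta[w_t,v_t]$ for some
$w_t\ge0$ and $v_t\ge1$. As $t\to\infty$,
\[
w_t\sim v_t\sim\big(4\eta\Upsilon_1t/d\big)^{1/4}.
\]
\item \textbf{Convergence:} The loss of the $L$-step power method,
$\cL_L^{(\infty)}
=\EE\big[\Dist^2\big(\Sm^L\ab/\|\Sm^L\ab\|_2,\cV(\Xb)\big)\big]$,
is strictly positive. As $t\to\infty$,
\[
\cL_L(\btheta^{(t)})-\cL_L^{(\infty)}\sim\sqrt{\frac{d\Upsilon_1}{4\eta t}}.
\]
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}. Theorem~\ref{thm:main}
contains the main theorem of \citet[Section~4.1]{Wu2026looped}, which states
the same structure and the corresponding $\Theta(\cdot)$ and $O(\cdot)$ bounds
for $d\ge3$ and $\eta\le d/(2Ln)$. It also contains the exact asymptotics
derived in their appendix, and the constant $\Upsilon_1$, given in
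\eqref{eq:upsilon}, equals theirs. By Lemma~\ref{lem:forward}, the prediction
at step $t$ is the unit vector along $(\Ib+w_tv_t\Sm)^L\ab$. Since
$w_tv_t\to\infty$, it converges almost surely to the $L$-th power iterate.

The proof differs from the original in three places. First, the original shows
that six gradient blocks vanish by differentiating the attention map and LN,
and then following the perturbations of the data tokens and the query token by
induction over the layers. We observe that the loss does not change at all if
only $\Vb_{12}$ or only $\Wb_{21}$ is moved. We also observe that it is a
jointly even function of the four diagonal blocks. The first fact comes from
the forward computation and the second from a sign change in the orthogonal
symmetry. Both of those steps are needed anyway, so the perturbation analysis
drops out.

Second, (A2) provides invariance under coordinate sign changes and
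permutations. These force the two remaining gradient blocks to be scalar, with
no appeal to Schur's lemma or to the irreducibility of a representation.

Finally, the original controls $v_t^2-w_t^2$ at every step, using a uniform
bound on the derivative of the scalar loss and the condition
$\eta\le d/(2Ln)$. It then expands a nonlinear recursion for $w_tv_t$. In our
argument, one step multiplies $v_t\pm w_t$ by $1\pm g_t$, where $g_t$ is
positive and tends to zero. The difference is therefore bounded for any
learning rate, and the sum gives the growth rate.

\section{Conclusions and Limitations}

The convergence of looped linear transformers with LN to the power method
follows from a forward identity, a signed symmetry and a one-variable
calculation, and it holds for every learning rate. We have treated only the
end-to-end theorem of \citet{Wu2026looped}, and have not revisited their
results on layerwise supervision. Like the original, the proof relies on
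population gradients, orthogonally invariant data and the specified
initialization. Its rates are asymptotic for each fixed $\eta$, and we do not
estimate the time at which they set in.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The proof has four steps.
\begin{enumerate}[nosep]
\item We evaluate the network at $\btheta[w,v]$, leaving one extra block free
(Lemma~\ref{lem:forward}).
\item We read off the full gradient from a symmetry
(Lemma~\ref{lem:gradient}).
\item We find the sign and decay of the derivative of the scalar loss
(Lemma~\ref{lem:scalar}).
\item We analyze the recursion for $v_t\pm w_t$.
\end{enumerate}
For $\rho\ge0$, define
\[
\yb(\rho)=\frac{(\Ib+\rho\Sm)^L\ab}{\|(\Ib+\rho\Sm)^L\ab\|_2},
\qquad
\ell(\rho)=\|(\Ib-\bPi)\yb(\rho)\|_2^2,
\qquad
R(\rho)=\EE[\ell(\rho)].
\]
Derivatives at $\rho=0$ are taken from the right.

\begin{lemma}\label{lem:forward}
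Let $w,v\ge0$, and let $\btheta=(\Vb,\Wb)$ with
\[
\Vb=\begin{pmatrix}\zero&\Bb\\ v\Ib&\zero\end{pmatrix},
\qquad
\Wb=\begin{pmatrix}\zero&w\Ib\\ \Cb&\zero\end{pmatrix},
\qquad\text{where }\Bb=\zero\text{ or }\Cb=\zero.
\]
For every $\Xb$ with unit columns and every unit vector $\ab$, the forward pass
never normalizes a zero column, and $\yb_L(\Xb,\ab;\btheta)=\yb(wv)$. Hence
$\cL_L(\btheta)=R(wv)$.
\end{lemma}

\begin{proof}
For $\Eb=\Eb(\Xb,\ab)$,
\[
\Vb(\Eb\Eb^\top)(\Wb\Eb)
=\begin{pmatrix}\zero&\Bb\\ v\Ib&\zero\end{pmatrix}
 \begin{pmatrix}\Sm&\zero\\ \zero&\ab\ab^\top\end{pmatrix}
 \begin{pmatrix}\zero&w\ab\\ \Cb\Xb&\zero\end{pmatrix}
=\begin{pmatrix}\Bb\ab\ab^\top\Cb\Xb&\zero\\ \zero&wv\,\Sm\ab\end{pmatrix}.
\]
The upper left block is zero, so LN receives $\Eb(\Xb,(\Ib+wv\Sm)\ab)$. The
first $n$ columns of this matrix are unit vectors, and the last is nonzero
because $\Ib+wv\Sm$ is positive definite. Thus the layer keeps $\Xb$ and
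replaces $\ab$ by the unit vector along $(\Ib+wv\Sm)\ab$. Applying this $L$
times proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gradient}
The function $R$ is $C^1$ on $[0,\infty)$, with $R'=\EE[\ell']$. For all
$w,v\ge0$, the loss $\cL_L$ is $C^1$ near $\btheta[w,v]$, and
\[
\nabla\cL_L(\btheta[w,v])=\frac{R'(wv)}{d}\,\btheta[v,w].
\]
\end{lemma}

\begin{proof}
Write $\btheta_*=\btheta[w,v]$.

\emph{Differentiability.} Let $\cK$ be the compact set of pairs $(\Xb,\ab)$
with unit columns. The triples $(\Xb,\ab,\btheta)$ whose forward pass never
normalizes a zero column form an open set, on which $\yb_L$ is smooth. By
Lemma~\ref{lem:forward}, this set contains $\cK\times\{\btheta_*\}$, so it
contains $\cK\times\cU$ for some closed ball $\cU$ centered at $\btheta_*$. On
this compact set, $\yb_L$ and its first derivatives are bounded. Since $\bPi$
is a projection that does not depend on $\btheta$, the $\btheta$-gradient of
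$\|(\Ib-\bPi)\yb_L\|_2^2$ is also bounded there, and it is continuous in
$\btheta$. By dominated convergence, $\cL_L$ is $C^1$ in the interior of $\cU$
and can be differentiated under the expectation. The claims about $R$ follow
from $R(\rho)=\cL_L(\btheta[\rho,1])$.

\emph{Symmetry.} For an orthogonal $\Qb\in\RR^{d\times d}$, define
\[
\Tb=\diag(\Qb,-\Qb),
\qquad
\sigma(\Vb,\Wb)=\big({-\Tb\Vb\Tb^\top},\,{-\Tb\Wb\Tb^\top}\big).
\]
The two minus signs in $\sigma$ cancel in the attention term, and LN commutes
with the orthogonal matrix $\Tb$. Hence
$\TF(\Tb\Zb;\sigma\btheta)=\Tb\,\TF(\Zb;\btheta)$ whenever the right side is
defined. Since $\Tb\Eb(\Xb,\ab)=\Eb(\Qb\Xb,-\Qb\ab)$, we obtain
\[
\yb_L(\Qb\Xb,-\Qb\ab;\sigma\btheta)=-\Qb\,\yb_L(\Xb,\ab;\btheta)
\qquad(\btheta\in\cU).
\]
Moreover, $\cV(\Qb\Xb)=\Qb\cV(\Xb)=-\Qb\cV(\Xb)$, and $(\Qb\Xb,-\Qb\ab)$ has
the same law as $(\Xb,\ab)$ by (A2) and independence. Therefore
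$\cL_L\circ\sigma=\cL_L$ on $\cU$. On each of the two weight matrices, $\sigma$
acts by
\begin{equation}\label{eq:action}
\begin{pmatrix}\Mb_{11}&\Mb_{12}\\ \Mb_{21}&\Mb_{22}\end{pmatrix}
\longmapsto
\begin{pmatrix}
-\Qb\Mb_{11}\Qb^\top&\Qb\Mb_{12}\Qb^\top\\
\Qb\Mb_{21}\Qb^\top&-\Qb\Mb_{22}\Qb^\top
\end{pmatrix}.
\end{equation}
So $\sigma$ is a linear isometry that fixes $\btheta_*$. By the chain rule, it
also fixes $\nabla\cL_L(\btheta_*)$.

\emph{The eight blocks of the gradient.} Taking $\Qb=\Ib$ in \eqref{eq:action}
shows that the four diagonal blocks vanish. The $\Vb_{12}$ and $\Wb_{21}$
blocks vanish because, by Lemma~\ref{lem:forward}, changing either of these
weights alone leaves the loss constant. By \eqref{eq:action}, the $\Wb_{12}$
and $\Vb_{21}$ blocks commute with every orthogonal matrix. Commuting with
coordinate sign changes makes them diagonal, and commuting with permutations
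then makes them multiples of $\Ib$. Their traces are the derivatives of
$\cL_L(\btheta[w,v])=R(wv)$ in $w$ and in $v$, namely $vR'(wv)$ and $wR'(wv)$.
This proves the formula.
\end{proof}

\begin{lemma}\label{lem:scalar}
We have $R'<0$ on $[0,\infty)$ and $\cL_L^{(\infty)}>0$. There is
$\Upsilon_1\in(0,\infty)$ such that, as $\rho\to\infty$,
\[
-R'(\rho)\sim\Upsilon_1/\rho^2,
\qquad
R(\rho)-\cL_L^{(\infty)}\sim\Upsilon_1/\rho.
\]
\end{lemma}

\begin{proof}
Almost surely, $\lambda_d>0$ and $\ub_j^\top\ab\ne0$ for all $j$. Expanding
$\yb(\rho)$ in the eigenbasis gives
\[
\ell=\frac{b}{1+b},
\qquad
b=\sum_{j>r}b_j,
\qquad
b_j(\rho)=\frac{(\ub_j^\top\ab)^2}{\|\bPi\ab\|_2^2}
\left(\frac{1+\rho\lambda_j}{1+\rho\lambda_1}\right)^{2L}.
\]
Each $b_j$ is positive and has a finite positive limit $b_j(\infty)$.
Differentiation yields
\[
-\ell'(\rho)=2L\sum_{j>r}\frac{b_j}{(1+b)^2}\cdot
\frac{\lambda_1-\lambda_j}{(1+\rho\lambda_1)(1+\rho\lambda_j)}>0,
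\]
so $R'=\EE[\ell']<0$. The first fractions sum to at most $1$. The second
fraction, multiplied by $\rho^2$, increases to
$\lambda_j^{-1}-\lambda_1^{-1}\in(0,\lambda_d^{-1}]$. Thus
$0\le-\rho^2\ell'\le2L/\lambda_d$, and (A3) and dominated convergence give
\begin{equation}\label{eq:upsilon}
-\rho^2R'(\rho)\longrightarrow
\Upsilon_1:=2L\,\EE\Bigg[\sum_{j>r}\frac{b_j(\infty)}{(1+b(\infty))^2}
\Big(\frac1{\lambda_j}-\frac1{\lambda_1}\Big)\Bigg]\in(0,\infty).
\end{equation}
Since $\yb(\rho)\to\Sm^L\ab/\|\Sm^L\ab\|_2$ and $0\le\ell\le1$, we also have
$R(\rho)\to\cL_L^{(\infty)}=\EE[b(\infty)/(1+b(\infty))]>0$. Finally,
$R(\rho)-\cL_L^{(\infty)}=-\int_\rho^\infty R'(x)\,dx\sim\Upsilon_1/\rho$ by
\eqref{eq:upsilon}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from $(w_0,v_0)=(0,1)$. Suppose that $\btheta^{(t)}=\btheta[w_t,v_t]$
with $w_t\ge0$ and $v_t\ge1$, and set
\[
\rho_t=w_tv_t,\qquad g_t=-\eta R'(\rho_t)/d.
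\]
Lemma~\ref{lem:scalar} gives $g_t>0$, and Lemma~\ref{lem:gradient} gives
$\btheta^{(t+1)}=\btheta[w_{t+1},v_{t+1}]$ with
\begin{equation}\label{eq:recursion}
w_{t+1}=w_t+g_tv_t,\qquad v_{t+1}=v_t+g_tw_t.
\end{equation}
By induction, the stated structure holds for all $t$, and $w_t$, $v_t$ and
$\rho_t$ are nondecreasing.

If $\rho_t$ were bounded, then $g_t\ge c$ for some $c>0$, because $R'$ is
continuous and negative. This would give $\rho_t\ge w_t\ge ct$, a
contradiction. Hence $\rho_t\to\infty$, and Lemma~\ref{lem:scalar} shows that
\[
g_t\rho_t^2\to\kappa:=\eta\Upsilon_1/d,\qquad g_t\to0.
\]

Put $s_t=(v_t+w_t)/2$ and $\delta_t=(v_t-w_t)/2$. Then \eqref{eq:recursion}
becomes
\[
s_{t+1}=(1+g_t)s_t,\qquad \delta_{t+1}=(1-g_t)\delta_t.
\]
Since $0<g_t<1$ for all large $t$, the sequence $\delta_t$ is bounded. As
$s_t^2-\delta_t^2=\rho_t\to\infty$, it follows that
$w_t\sim v_t\sim s_t\sim\sqrt{\rho_t}$. Consequently,
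\[
s_{t+1}^4-s_t^4=\big((1+g_t)^4-1\big)s_t^4\sim4g_t\rho_t^2\to4\kappa.
\]
Summing over $t$ gives $s_t^4\sim4\kappa t$, which proves part~1.

For part~2, Lemmas~\ref{lem:forward} and~\ref{lem:scalar} give
$\cL_L^{(\infty)}>0$ and
\[
\cL_L(\btheta^{(t)})-\cL_L^{(\infty)}
=R(\rho_t)-\cL_L^{(\infty)}
\sim\frac{\Upsilon_1}{\rho_t}
\sim\frac{\Upsilon_1}{\sqrt{4\kappa t}}
=\sqrt{\frac{d\Upsilon_1}{4\eta t}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2023)]{Ahn2023}
K.~Ahn, X.~Cheng, H.~Daneshmand and S.~Sra (2023).
Transformers learn to implement preconditioned gradient descent for in-context
learning. \emph{NeurIPS}. arXiv:2306.00297.

\bibitem[Cai and Cao(2026)]{Cai2026}
Y.~Cai and Y.~Cao (2026).
Transformers with CoT discover heavy-ball acceleration through training.
arXiv:2610.31089.

\bibitem[Chen et~al.(2023)]{Chen2023}
F.~Chen, D.~Kunin, A.~Yamamura and S.~Ganguli (2023).
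Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler
subnetworks. \emph{NeurIPS}. arXiv:2306.04251.

\bibitem[Even et~al.(2023)]{Even2023}
M.~Even, S.~Pesme, S.~Gunasekar and N.~Flammarion (2023).
(S)GD over diagonal linear networks: Implicit regularisation, large stepsizes
and edge of stability. arXiv:2302.08982.

\bibitem[Gatmiry et~al.(2024)]{Gatmiry2024}
K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka and S.~Kumar (2024).
Can looped transformers learn to implement multi-step gradient descent for
in-context learning? \emph{ICML}.

\bibitem[He et~al.(2025)]{He2025}
Y.~He, Y.~Cao, H.-Y. Chen, D.~Wu, J.~Fan and H.~Liu (2025).
Learning spectral methods by transformers. Preprint.

\bibitem[Palais(1979)]{Palais1979}
R.~S. Palais (1979).
The principle of symmetric criticality.
\emph{Communications in Mathematical Physics} \textbf{69}, 19--30.

\bibitem[Vaswani et~al.(2017)]{Vaswani2017}
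A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez,
{\L}.~Kaiser and I.~Polosukhin (2017).
Attention is all you need. \emph{NeurIPS}.

\bibitem[Wu and Cao(2026)]{Wu2026knn}
L.~Wu and Y.~Cao (2026).
One-layer transformers provably learn in-context K-nearest neighbor prediction
with chain-of-thought. arXiv:2610.16798.

\bibitem[Wu et~al.(2026)]{Wu2026looped}
L.~Wu, C.~Zhang and Y.~Cao (2026).
Looped transformers with layer normalization provably learn the power method.
arXiv:2606.00605.

\bibitem[Zhang et~al.(2024)]{Zhang2024}
R.~Zhang, S.~Frei and P.~L. Bartlett (2024).
Trained transformers learn linear models in-context.
\emph{Journal of Machine Learning Research} \textbf{25}(49), 1--55.

\bibitem[Ziyin(2024)]{Ziyin2024}
L.~Ziyin (2024).
Symmetry induces structure and constraint of learning.
\emph{ICML}. arXiv:2309.16932.

\end{thebibliography}

\end{document}
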